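# Optimal Convergence Rates and Compression Ratios for Error Feedback with Non-Uniform Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workers in federated learning (FL) hold different amounts of data, so it is natural to give them different compression ratios. Lu et al. bounded the convergence of distributed SGD with error feedback in this setting and derived a 2/3-power rule for the ratios. We improve all of their convergence bounds without changing the workers. In the non-convex case we analyze the same algorithm and remove a factor $\sqrt n$ and the separate dependence on the smallest ratio. In the convex case, a new server update improves the two compression terms from $\epsilon^{-3/2}$ and $\epsilon^{-1}$ to $\epsilon^{-5/4}$ and $\epsilon^{-1/2}$. In the strongly convex case it improves their dependence on the condition number from $\kappa^{1/2}$ and $\kappa$ to $\kappa^{1/4}$ and $\kappa^{1/2}$. Under explicit non-IID conditions, no zero-respecting server does better, up to a constant factor (a logarithm in the strongly convex case). We also give ratios that are optimal within a factor 3, and show that the 2/3-power rule can lose a factor $\Omega(n^{1/3})$.

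**Index Terms:** Federated learning, non-IID data, error feedback, acceleration, lower bounds.

## I. Introduction

Uplink traffic is a main cost of training on mobile devices. A standard remedy is for each worker to send a compressed gradient, store the part it did not send, and add that part to its next gradient [3]. Combined with a gradient step at the server, this is distributed SGD with error feedback (D-EF-SGD).

Lu et al. [1] study D-EF-SGD when worker $i$ has training weight $p_i$ and its own compression ratio $\delta_i$. Their bounds extend those of Stich [2] for uniform compression, and their rule DAGC-R chooses the ratios by minimizing these bounds. Minimizing an upper bound need not minimize the true cost. We therefore ask: *how fast can a server learn from error-feedback workers, and which ratios make it fastest?*

Let $\zeta_i$ and $Z$ measure heterogeneity, and let $\sigma_i^2$ bound the gradient noise (Sec. IV-A). Our answer depends on

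$$
H=\sum_i p_i\Big(\frac{\zeta_i}{\delta_i}+\frac{\sigma_i}{\sqrt{\delta_i}}\Big),\qquad K=Z\sum_i\frac{p_i}{\delta_i},\qquad \bar\sigma^2=\sum_i p_i^2\sigma_i^2 .
$$

Put $\zeta=\max_i\zeta_i$, $\sigma=\max_i\sigma_i$ and $\Phi=\delta_{\min}^{-1/2}\sum_i p_i\delta_i^{-1/2}$. The corresponding quantities in [1] are

$$
H'=\sqrt n\Big(\zeta\Phi+\sigma\sqrt{\textstyle\sum_i p_i^2/\delta_{\min}}\Big)\ge H,\qquad K'=\sqrt n\,Z\Phi\ge\sqrt n\,K .
$$

The table compares the iteration counts. It omits the statistical term, which does not depend on compression, and logarithms in the last row.

| Case | Theorems 1–3 of [1] | This paper |
|---|---|---|
| Non-convex | $LF_0(H'\epsilon^{-3/2}+K'\epsilon^{-1})$ | $LF_0(H\epsilon^{-3/2}+K\epsilon^{-1})$ |
| Convex | $H'L^{1/2}R_0^2\epsilon^{-3/2}+K'LR_0^2/\epsilon$ | $HL^{1/4}R_0^{3/2}\epsilon^{-5/4}+K\sqrt{LR_0^2/\epsilon}$ |
| Strongly convex | $H'\kappa^{1/2}/\sqrt{\mu\epsilon}+K'\kappa$ | $H\kappa^{1/4}/\sqrt{\mu\epsilon}+K\sqrt\kappa$ |

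Our contributions are the following.

- We prove the rates in the last column. To our knowledge, the convex and strongly convex rates are new for these workers even when all weights and ratios are equal.
- We prove matching lower bounds for all zero-respecting servers. These cover arbitrary step-size schedules, momentum, Adam and iterate averaging.
- We give a closed-form assignment of ratios that is optimal within a factor 3.
- We obtain the same improved upper bounds for absolute compressors.

## II. Preliminaries

**The optimization problem of FL:** We minimize $f=\sum_{i=1}^np_if_i$ over $\mathbb R^d$, where $p_i>0$ and $\sum_ip_i=1$. We start at $x_0=0$ and write $f^*=\inf f$. In the non-convex case, $F_0\ge f(0)-f^*$, and the *error* of an output $\hat x$ is $\mathbb E\|\nabla f(\hat x)\|^2$. This is the quantity controlled by the non-convex proof in [1]. In the convex cases, $R_0\ge\|x^*\|$ for a minimizer $x^*$, and the error is $\mathbb Ef(\hat x)-f^*$.

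**Gradient compression:** A *relative* compressor with ratio $\delta_i\in(0,1]$ satisfies $\mathbb E\|C_i(v)-v\|^2\le(1-\delta_i)\|v\|^2$. An *absolute* compressor with threshold $\lambda_i$ satisfies $\mathbb E\|C_i(v)-v\|^2\le d\lambda_i^2$. Both bounds hold conditionally on the past and on the input.

**Error-feedback workers:** Throughout the paper, the workers are those of [1].

> **Algorithm 1 (worker $i$).** Set $e_0^i=0$. In iteration $t=0,1,\dots$:
> 1. Receive $x_t$ and compute one stochastic gradient $g_t^i=\nabla f_i(x_t)+\xi_t^i$.
> 2. Send $\Delta_t^i=C_i(e_t^i+g_t^i)$.
> 3. Set $e_{t+1}^i=e_t^i+g_t^i-\Delta_t^i$.

**Servers:** A server chooses each $x_t$, and its output, as a possibly random function of the individual messages received so far. It may use the parameters of the problem class. D-EF-SGD uses the server

$$x_{t+1}=x_t-\gamma\sum_ip_i\Delta_t^i .$$

A server is *zero-respecting* if its points are nonzero only in coordinates where some earlier message was nonzero. All servers in our upper bounds are zero-respecting.

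## III. Motivating Examples

**One weak worker:** Let $p_i=1/n$, let $\delta_i=\delta$ for $i<n$, and let $\delta_n=\delta/n$. Then $\sqrt n\,\Phi\ge n/\delta$. A uniform analysis applied with $\delta_{\min}$ also pays $n/\delta$. In contrast, $\sum_ip_i/\delta_i\le2/\delta$.

**Repeating a query:** If the server broadcasts the same point for $W$ iterations, the average message of worker $i$ is

$$
\frac1W\sum_{s=t}^{t+W-1}\Delta_s^i=\frac1W\sum_{s=t}^{t+W-1}g_s^i+\frac{e_t^i-e_{t+W}^i}{W}. \tag{1}
$$

The compression error falls like $1/W$, and it telescopes across blocks. An arbitrary gradient bias must be of order $LR_0/N^2$ for $N$ accelerated steps to reach error $LR_0^2/N^2$. We will show that telescoping errors can be as large as $LR_0/N^{3/2}$. This factor $\sqrt N$ produces the exponent $5/4$.

## IV. Theoretical Analysis within the Relative Compressor

We state the upper bounds, then the lower bounds, and then the assignment of ratios. The proofs are in the Appendix.

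### A. Assumptions

**Assumption 1** (Smoothness). Each $f_i$ is differentiable, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2** (Convexity, where stated). The function $f$ is $\mu$-strongly convex with $\mu\ge0$. For $\mu>0$ we write $\kappa=L/\mu$.

**Assumption 3** (Noise). Given the past, the $\xi_t^i$ are independent across workers, have mean zero, and satisfy $\mathbb E\|\xi_t^i\|^2\le\sigma_i^2$.

**Assumption 4** (Heterogeneity). For some $Z\ge1$, we have $\|\nabla f_i(x)\|\le\zeta_i+Z\|\nabla f(x)\|$ for all $x$ and $i$.

Smoothness and convexity concern $f$ only, as in [2] and in the theorem statements of [1]. The heterogeneity assumption of [1] implies Assumption 4. The converse holds after multiplying $\zeta_i$ and $Z$ by $\sqrt2$.

### B. Convergence rates with the relative compressor

**Theorem 1** (Non-convex case). *Under Assumptions 1, 3 and 4, run D-EF-SGD with*

$$\frac1{\gamma L}=6K+\frac{12\bar\sigma^2}{\epsilon}+\frac{10H}{\sqrt\epsilon}.$$

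*A uniformly random iterate among $x_0,\dots,x_{T-1}$ has error at most $\epsilon$ whenever*

$$
T\ge\frac{24F_0}{\gamma\epsilon}=\mathcal O\Big(\frac{\bar\sigma^2}{\epsilon^2}+\frac{H}{\epsilon^{3/2}}+\frac K\epsilon\Big)\cdot LF_0 .
$$

For convex problems, the server takes one accelerated step per block of $W$ iterations. Unequal ratios create a difficulty here. A worker with a very small ratio can store large early gradients and release them when the step weights have grown. The server therefore ignores worker $i$ for the first $\lfloor(\delta_iW)^{-2}\rfloor$ blocks.

> **Algorithm 2 (accelerated server).** Input: $z_0$, $N$, $W$.
>
> Set $\alpha=1/(16L)$, $a_k=\alpha k$, $A_k=\alpha k(k+1)/2$ and $v_0=z_0$. For $k=1,\dots,N$:
> 1. Broadcast $y_k=(A_{k-1}z_{k-1}+a_kv_{k-1})/A_k$ for $W$ iterations. These form block $k$.
> 2. Set $I_k=\{i:\delta_iW\sqrt k>1\}$ and $\hat g_k=\frac1W\sum_{t\in\text{block }k}\sum_{i\in I_k}p_i\Delta_t^i$.
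> 3. Set $v_k=v_{k-1}-a_k\hat g_k$ and $z_k=(A_{k-1}z_{k-1}+a_kv_k)/A_k$.
>
> Return $z_N$.

One call takes $NW$ iterations. The workers need not know the block structure, and their memories are never reset. For a sufficiently large absolute constant $c_1$, define

$$
W(\rho)=\Big\lceil c_1\Big(K+\frac{N^{3/2}H}{L\rho}+\frac{N^3\bar\sigma^2}{L^2\rho^2}\Big)\Big\rceil .
$$

**Theorem 2** (Convex case). *Let Assumptions 1–4 hold, and let $\epsilon\le LR_0^2$. Run Algorithm 2 with $z_0=0$, $N=\lceil8\sqrt{LR_0^2/\epsilon}\rceil$ and $W=W(R_0)$. It has error at most $\epsilon$, and the number of iterations is*

$$
\mathcal O\Big(\frac{\bar\sigma^2R_0^2}{\epsilon^2}+\frac{HL^{1/4}R_0^{3/2}}{\epsilon^{5/4}}+K\sqrt{\frac{LR_0^2}{\epsilon}}\Big).
$$

**Theorem 3** (Strongly convex case). *Let Assumptions 1–4 hold with $\mu>0$, and let $\epsilon\le\mu R_0^2/2$. Set $N=\lceil16\sqrt\kappa\rceil$ and $W=W(\sqrt{\epsilon/\mu})$. Starting at $0$, call Algorithm 2 a total of $\lceil\log_2(\mu R_0^2/\epsilon)\rceil$ times, each time from the previous output. The error is at most $\epsilon$, and the number of iterations is*

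$$
\mathcal O\Big(\Big(\frac{\bar\sigma^2}{\mu\epsilon}+\frac{H\kappa^{1/4}}{\sqrt{\mu\epsilon}}+K\sqrt\kappa\Big)\log\frac{\mu R_0^2}{\epsilon}\Big).
$$

### C. Optimality in communication-constrained non-IID scenarios

Apart from the logarithm, the three rates have the common form

$$
T_\epsilon=N_\epsilon\Big(\frac{\bar\sigma^2}{G_\epsilon^2}+\frac H{G_\epsilon}+K\Big),
$$

with the following parameters.

| | Non-convex | Convex | Strongly convex |
|---|---|---|---|
| $N_\epsilon$ | $LF_0/\epsilon$ | $\sqrt{LR_0^2/\epsilon}$ | $\sqrt\kappa$ |
| $G_\epsilon$ | $\sqrt\epsilon$ | $\sqrt{L\epsilon/N_\epsilon}$ | $\sqrt{L\epsilon/N_\epsilon}$ |

For the lower bounds we assume that, for all $i$,

$$
\delta_i\le\tfrac12,\qquad 0<p_i\zeta_i\le\tfrac34\sum_jp_j\zeta_j . \tag{2}
$$

The last inequality is mild. At a stationary point the vectors $p_i\nabla f_i$ sum to zero, so none accounts for more than half of their total length.

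**Theorem 4** (Lower bound). *There is an absolute constant $c>0$ with the following property. Suppose that (2) holds, that $N_\epsilon\ge1/c$, and that $G_\epsilon\le c\,\zeta_i\min\{p_i,1/Z\}$ for all $i$. In the strongly convex case, suppose also that $\epsilon\le\mu R_0^2/18$ and $Z\ge1/(1-\max_ip_i)$.*

*Then, in each of the three cases, there are a problem satisfying the assumptions and fixed deterministic compressors with ratios $\delta_i$ on which every zero-respecting server needs at least $cT_\epsilon$ iterations to reach error $\epsilon$.*

The compressors in Theorem 4 are constructed for the proof. The factor $H$ is also necessary for Top-$k$, with no restriction on the server.

**Theorem 5** (Lower bound for Top-$k$). *Assume (2). Let $d$ be even, and let worker $i$ use Top-$k_i$ with $k_i=\delta_id$. Suppose that $18\epsilon\le p_i\min\{\zeta_iR_0,LR_0^2\}$ for all $i$. Then every server needs more than $HR_0/(138\epsilon)$ iterations to guarantee error $\epsilon$ in the convex case. This holds even if every $f_i$ is convex and $L$-smooth.*

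**Remark 1.** Under the conditions of Theorem 4, the $K$ term is dominated by the $H$ term. We do not claim that it is necessary outside this range. Theorem 5 is below the $H$ term of Theorem 2 by a factor of order $(LR_0^2/\epsilon)^{1/4}$, which does not depend on the weights or ratios.

### D. The optimal compression ratios

Fix a budget $\sum_i\delta_i\le B$. For $w\in\mathbb R_{\ge0}^n$, define $\delta[w]_i=\min\{1,\nu w_i\}$. Here $\nu\in(0,\infty]$ is the largest value that respects the budget, and $\infty\cdot0=0$.

**Theorem 6** (Optimal ratios). *With products and powers taken coordinatewise, let*

$$
\delta^\star=\tfrac13\Big(\delta\big[(p\zeta)^{1/2}\big]+\delta\big[(p\sigma)^{2/3}\big]+\delta\big[p^{1/2}\big]\Big),
$$

*where $p\zeta=(p_i\zeta_i)_i$ and $p\sigma=(p_i\sigma_i)_i$. Then $\delta^\star$ respects the budget, and every feasible $\delta$ satisfies*

$$H(\delta^\star)\le3H(\delta),\qquad K(\delta^\star)\le3K(\delta).$$

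*Moreover, for each $n\ge4$ there are parameters satisfying (2) for which the DAGC-R ratios give $H=\Omega(n^{1/3})\,H(\delta^\star)$.*

**Remark 2.** If all workers share the same bounds $\zeta,\sigma>0$, then $\delta^\star$ depends only on the weights and the budget. Heterogeneity calls for the exponent $1/2$, and noise calls for the exponent $2/3$. By Theorem 4, for small $\epsilon$ the factor $n^{1/3}$ is an actual loss in worst-case iteration count in the non-convex and convex cases.

## V. Theoretical Analysis within the Absolute Compressor

**Theorem 7** (Absolute compressors). *For absolute compressors, Theorems 1–3 hold without Assumption 4, with*

$$H=\sqrt d\sum_ip_i\lambda_i,\qquad K=1,$$

*and with $I_k=[n]$ for all $k\ge1$ in Algorithm 2.*

Theorems 5–7 of [1] have the factor $(nd\sum_ip_i^2\lambda_i^2)^{1/2}$, which is at least $H$ by Cauchy–Schwarz. Their convex and strongly convex bounds also have the slower exponents shown in Sec. I.

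## VI. Related Works

**Classical error feedback:** The closest results are those of Lu et al. [1] and Stich [2], whose virtual-sequence argument we use for Theorem 1. For identical worker parameters, Theorem 1 recovers the rate of [2]. Absolute compressors are analyzed in [4], [5]. Berg Thomsen, Taylor and Dieuleveut [6] give tight method-specific rates when the local functions share a minimizer, and exhibit cycles when they do not. Replacing a quadratic mean by an arithmetic mean has a precedent in [16], for the smoothness constants in EF21.

**Methods that change the workers:** ECLK [11], EControl [10] and ADEF [7] add control variates, and NEOLITHIC [8], [9] compresses one vector repeatedly. Such methods can avoid polynomial dependence on $\zeta$. They can thus be faster than any server for Algorithm 1, and our lower bounds do not apply to them. Their guarantees use one common ratio, which here would be $\delta_{\min}$.

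The compression terms of ADEF scale as $\sigma\delta^{-2}\epsilon^{-3/2}+\delta^{-2}\epsilon^{-1/2}$, and the analysis of classical error feedback in [7] does not give acceleration. Theorem 2 shows that a change at the server suffices under Assumption 4. We borrow the repeated query point from NEOLITHIC. As in [7], we combine a standard accelerated scheme [15] with a virtual sequence and keep a negative gradient term.

**Lower bounds:** Using compression to delay progress along a zero-chain comes from [8], [9]. We use the non-convex chain of Carmon et al. [12], the random oracle of Arjevani et al. [13], and a smoothed maximum in the style of Guzmán and Nemirovski [14]. The new step in Theorem 4 is to use heterogeneity and noise to keep the next coordinate in the memories of all workers at once.

## VII. Conclusion

Under the conditions of Theorem 4, the cost of non-uniform compression with error-feedback workers is determined by the weighted sum $H$. Plain D-EF-SGD is optimal among zero-respecting servers for non-convex problems. For convex problems, Algorithm 2 improves the known rate polynomially and is optimal. The logarithm in Theorem 3 and the exact rate for Top-$k$ remain open.

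## References

[1] R. Lu, Y. Jiang, Y. Mao, C. Tang, B. Chen, L. Cui, Z. Wang, "Data-aware gradient compression for FL in communication-constrained mobile computing," arXiv:2311.07324.

[2] S. U. Stich, "On communication compression for distributed optimization on heterogeneous data," arXiv:2009.02388.

[3] F. Seide et al., "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," Interspeech, 2014.

[4] A. N. Sahu et al., "Rethinking gradient sparsification as total error minimization," arXiv:2108.00951.

[5] M. Danilova, E. Gorbunov, "Distributed methods with absolute compression and error compensation," arXiv:2203.02383.

[6] D. Berg Thomsen, A. Taylor, A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594.

[7] Y. Gao, A. Rodomanov, J. Rack, S. U. Stich, "Accelerated distributed optimization with compression and error feedback," arXiv:2503.08427.

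[8] X. Huang, Y. Chen, W. Yin, K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," arXiv:2206.03665.

[9] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612.

[10] Y. Gao, R. Islamov, S. U. Stich, "EControl: Fast distributed optimization with compression and error control," ICLR, 2024.

[11] X. Qian, P. Richtárik, T. Zhang, "Error compensated distributed SGD can be accelerated," arXiv:2010.00091.

[12] Y. Carmon, J. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," Math. Program., 2020.

[13] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," Math. Program., 2023.

[14] C. Guzmán, A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," J. Complexity, 2015.

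[15] G. Lan, "An optimal method for stochastic composite optimization," Math. Program., 2012.

[16] P. Richtárik, E. Gasanov, K. Burlachenko, "Error feedback reloaded: From quadratic to arithmetic mean of smoothness constants," ICLR, 2024.

## Appendix

We write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$ and $H_i=\zeta_i/\delta_i+\sigma_i/\sqrt{\delta_i}$, so that $H=\sum_ip_iH_i$. The letter $C$ without a subscript denotes an absolute constant that may change from line to line.

### A. Proof of Theorem 1

Let $G_t=\|\nabla f(x_t)\|_{\mathbb E}$ and $u_t^i=\sum_{s<t}e^{-\delta_i(t-s)/2}G_s$. We will use

$$
\sum_{m\ge1}e^{-\delta m/2}=\frac1{e^{\delta/2}-1}\le\frac2\delta. \tag{3}
$$

**Lemma 1.** *For every server, $\|e_t^i\|_{\mathbb E}\le2H_i+Zu_t^i$.*

*Proof.* Drop the index $i$. Put $r_t=\|e_t^i\|_{\mathbb E}$, $d_t=\zeta+ZG_t$ and $q=\sqrt{1-\delta}$. The compressor bound and Assumptions 3 and 4 give

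$$r_{t+1}\le q\sqrt{(r_t+d_t)^2+\sigma^2}.$$

The number $b=q\sigma/\sqrt\delta$ satisfies $q\sqrt{b^2+\sigma^2}=b$. Hence $q\sqrt{(b+a)^2+\sigma^2}\le b+qa$ for all $a\ge0$. By induction, $r_t\le b+\sum_{s<t}q^{t-s}d_s$. Now use $q\le e^{-\delta/2}$ and (3). ∎

Let $e_t=\sum_ip_ie_t^i$. Minkowski's inequality, Young's convolution inequality and (3) give

$$
\Big(\sum_{t<T}\|e_t\|_{\mathbb E}^2\Big)^{1/2}\le2H\sqrt T+2K\Big(\sum_{t<T}G_t^2\Big)^{1/2}. \tag{4}
$$

The points $\tilde x_t=x_t-\gamma e_t$ satisfy $\tilde x_{t+1}=\tilde x_t-\gamma\sum_ip_ig_t^i$. By smoothness, the inequality $2\langle a,b\rangle\ge\|b\|^2-\|a-b\|^2$, and $\gamma L\le1/2$,

$$
\mathbb Ef(\tilde x_{t+1})\le\mathbb Ef(\tilde x_t)-\frac\gamma4G_t^2+\frac{L\gamma^2\bar\sigma^2}2+\frac{L^2\gamma^3}2\|e_t\|_{\mathbb E}^2 .
$$

Sum over $t$ and apply (4). Since $4\gamma^2L^2K^2\le1/8$, we obtain

$$
\frac1T\sum_{t<T}G_t^2\le\frac{8F_0}{\gamma T}+4L\gamma\bar\sigma^2+32L^2\gamma^2H^2 .
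$$

Each term on the right is at most $\epsilon/3$. ∎

### B. Proof of Theorems 2, 3 and 7

Consider a call of Algorithm 2 that starts in iteration $t_0$. All second moments below are finite, by induction on the iterations. Define

$$
g_k=\nabla f(y_k),\qquad\Gamma_k=\|g_k\|_{\mathbb E},\qquad P=\sum_{k=1}^Na_k^2\Gamma_k^2,\qquad m_k^i=\frac{p_i}We^i_{t_0+kW}.
$$

The quantity $\Gamma_0=\max_{i\in I_N}\delta_iu_{t_0}^i/2$ measures the memory left by earlier calls. It is zero when $t_0=0$.

By (1),

$$
\hat g_k=g_k+\eta_k-\sum_{i\notin I_k}p_i\nabla f_i(y_k)+\sum_{i\in I_k}(m_{k-1}^i-m_k^i).
$$

Here the averaged noise $\eta_k$ has mean zero given the history before block $k$, and $\|\eta_k\|_{\mathbb E}^2\le\bar\sigma^2/W$.

Set $I_0=\emptyset$, $D_k=a_k\sum_{i\in I_k}m_k^i$ and $\tilde v_k=v_k-D_k$. Since $I_{k-1}\subseteq I_k$ and $a_k-a_{k-1}=\alpha$,

$$
\tilde v_k=\tilde v_{k-1}-a_k(g_k+\eta_k)+b_k, \tag{5}
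$$

where

$$
b_k=a_k\sum_{i\notin I_k}p_i\nabla f_i(y_k)-\alpha\sum_{i\in I_{k-1}}m_{k-1}^i-a_k\sum_{i\in I_k\setminus I_{k-1}}m_{k-1}^i . \tag{6}
$$

We measure the total perturbation by

$$S=\sum_{k=1}^N\|b_k\|_{\mathbb E}+2\Big(\sum_{k=1}^N\|D_k\|_{\mathbb E}^2\Big)^{1/2}.$$

**Lemma 2.** *We have $S\le\dfrac CW\big(\alpha N^{3/2}H+K(\sqrt P+\alpha\Gamma_0)\big)$.*

*Proof.* Let $k_i=\lfloor(\delta_iW)^{-2}\rfloor$, so that $i\in I_k$ exactly when $k>k_i$.

*Ignored workers.* By Assumption 4 and Cauchy–Schwarz, the contribution of worker $i$ to $S$ through the first sum in (6) is at most

$$
\sum_{k\le\min\{k_i,N\}}a_kp_i(\zeta_i+Z\Gamma_k)\le p_i\sqrt{k_i}\,\big(\alpha N^{3/2}\zeta_i+Z\sqrt P\big).
$$

Since $\sqrt{k_i}\le1/(\delta_iW)$, the sum over $i$ is at most $(\alpha N^{3/2}H+K\sqrt P)/W$.

*Active workers.* For $i\in I_N$, put

$$M_i=\Big(\sum_{k=k_i}^Na_{k+1}^2\|m_k^i\|_{\mathbb E}^2\Big)^{1/2}.$$

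The second sum in (6) contributes at most $\sum_iM_i$ to $S$, by Cauchy–Schwarz and $\sum_{k\ge1}(k+1)^{-2}\le1$. The third also contributes at most $\sum_iM_i$, because worker $i$ appears there only for $k=k_i+1$. The terms $D_k$ contribute at most $2\sum_iM_i$, by Minkowski's inequality.

It remains to bound $M_i$. Let $r=e^{-\delta_iW/2}$. Grouping the sum in Lemma 1 by blocks gives

$$
\|m_k^i\|_{\mathbb E}\le\frac{2p_i}W\Big(H_i+\frac Z{\delta_i}\Big[r^k\Gamma_0+(1-r)\sum_{j=1}^kr^{k-j}\Gamma_j\Big]\Big). \tag{7}
$$

For $k\ge k_i$ we have $r\le\exp(-1/(2\sqrt{k+1}))$. It follows that, for $1\le j\le k$,

$$\frac{k+1}{j+1}\,r^{(k-j)/2}\le35 .$$

Indeed, the left side is at most 2 if $j+1\ge(k+1)/2$. Otherwise it is at most $(k+1)e^{-\sqrt{k+1}/8}\le256/e^2$.

Thus $a_{k+1}r^{k-j}\le70\,a_jr^{(k-j)/2}$, and Young's convolution inequality gives

$$
\Big(\sum_{k=k_i}^N\Big[a_{k+1}(1-r)\sum_{j=1}^kr^{k-j}\Gamma_j\Big]^2\Big)^{1/2}\le70\,\frac{1-r}{1-\sqrt r}\sqrt P\le140\sqrt P .
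$$

For the other two terms of (7), we use $\sum_{k=0}^Na_{k+1}^2\le C\alpha^2N^3$ and

$$
\sum_{k\ge k_i}a_{k+1}^2r^{2k}\le\alpha^2\sum_{k\ge0}(k+1)^2e^{-k/\sqrt{k+1}}\le C\alpha^2 .
$$

Therefore

$$M_i\le\frac{Cp_i}W\Big(\alpha N^{3/2}H_i+\frac Z{\delta_i}(\sqrt P+\alpha\Gamma_0)\Big).$$

Summing over $i$ proves the lemma. ∎

**Lemma 3.** *Suppose that $\|z_0-x^*\|_{\mathbb E}\le\rho$, $\alpha\Gamma_0\le8\rho$ and $W\ge W(\rho)$. Then*

$$\mathbb Ef(z_N)-f^*\le\frac{64L\rho^2}{N^2},\qquad \alpha\Gamma_k\le3\rho\quad(1\le k\le N).$$

*Proof.* We have $z_k-y_k=(a_k/A_k)(v_k-v_{k-1})$ and $La_k^2/(2A_k)\le1/16$. Smoothness at $y_k$, followed by convexity, gives

$$
A_k(f(z_k)-f^*)\le A_{k-1}(f(z_{k-1})-f^*)+a_k\langle g_k,v_k-x^*\rangle+\tfrac1{16}\|v_k-v_{k-1}\|^2 . \tag{8}
$$

Let $w_k=\tilde v_{k-1}-a_k(g_k+\eta_k)$. By (5), $\tilde v_k=w_k+b_k$ and $v_k=w_k+b_k+D_k$. Since $\eta_k$ is conditionally centered,

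$$
a_k\mathbb E\langle g_k,w_k-x^*\rangle+\tfrac12\|w_k-x^*\|_{\mathbb E}^2=\tfrac12\|\tilde v_{k-1}-x^*\|_{\mathbb E}^2-\tfrac12a_k^2\Gamma_k^2+\tfrac12a_k^2\|\eta_k\|_{\mathbb E}^2 . \tag{9}
$$

Put $\bar\rho=\max_{0\le k\le N}\|\tilde v_k-x^*\|_{\mathbb E}$ and $s_k=\|b_k\|_{\mathbb E}+\|D_k\|_{\mathbb E}+\|D_{k-1}\|_{\mathbb E}$. Then $\sum_ks_k^2\le S^2$, and

$$
\begin{aligned}
\tfrac12\|\tilde v_k-x^*\|_{\mathbb E}^2&\le\tfrac12\|w_k-x^*\|_{\mathbb E}^2+\bar\rho\,\|b_k\|_{\mathbb E},\\
a_k\mathbb E\langle g_k,b_k+D_k\rangle&\le\tfrac18a_k^2\Gamma_k^2+2s_k^2,\\
\tfrac1{16}\|v_k-v_{k-1}\|_{\mathbb E}^2&\le\tfrac18a_k^2\big(\Gamma_k^2+\|\eta_k\|_{\mathbb E}^2\big)+\tfrac18s_k^2 .
\end{aligned}
$$

Define $V_k=A_k(\mathbb Ef(z_k)-f^*)+\frac12\|\tilde v_k-x^*\|_{\mathbb E}^2$. Adding these three bounds to (9) and to the expectation of (8) yields

$$
V_k+\tfrac14a_k^2\Gamma_k^2\le V_{k-1}+\frac{a_k^2\bar\sigma^2}W+3s_k^2+\bar\rho\,\|b_k\|_{\mathbb E}.
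$$

Hence, for every $k\le N$,

$$
V_k+\frac14\sum_{j=1}^ka_j^2\Gamma_j^2\le X:=\frac{\rho^2}2+\frac{\alpha^2N^3\bar\sigma^2}W+3S^2+S\bar\rho .
$$

In particular, $\bar\rho^2\le2X$ and $P\le4X$. So $S\bar\rho\le S^2+X/2$, which gives

$$X\le\rho^2+\frac{2\alpha^2N^3\bar\sigma^2}W+8S^2 .$$

The middle term is at most $\rho^2/c_1$. Lemma 2 and the hypotheses give $S\le(C/c_1)(\rho+\sqrt X)$. For a sufficiently large $c_1$, it follows that $X\le2\rho^2$. The claims follow from $A_N\ge N^2/(32L)$ and $\alpha\Gamma_k\le\sqrt P\le\sqrt8\,\rho$. ∎

*Proof of Theorem 2.* Apply Lemma 3 with $\rho=R_0$ and $\Gamma_0=0$. Substituting $N$ into $NW(R_0)$ gives the iteration count. ∎

*Proof of Theorem 3.* Number the calls $s=0,\dots,J-1$, and put $\rho_s=2^{-s/2}R_0$. Then $\rho_s^2\ge\epsilon/\mu$, so $W\ge W(\rho_s)$. We show by induction that Lemma 3 applies to call $s$ with $\rho=\rho_s$. This is clear for $s=0$.

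Suppose that it applies to all calls before $s$. Call $s-1$ has error at most $\mu\rho_{s-1}^2/4$. By strong convexity, its output has mean squared distance at most $\rho_s^2$ from $x^*$.

For $i\in I_N$, the weights in $u_t^i$ decay during one call by the factor $e^{-\delta_iNW/2}\le e^{-\sqrt N/2}\le1/4$. During call $s-l$ we have $\alpha G_t\le3\rho_{s-l}$. By (3), at the start of call $s$,

$$\alpha\Gamma_0\le\sum_{l\ge1}4^{-(l-1)}\cdot3\cdot2^{l/2}\rho_s\le8\rho_s .$$

This completes the induction. The final error is at most $\mu\rho_{J-1}^2/4\le\epsilon$, and the number of iterations is $JNW$. ∎

*Proof of Theorem 7.* An absolute compressor gives $\|e_t^i\|_{\mathbb E}\le\sqrt d\lambda_i$ directly. So Lemma 1 holds with $H_i=\sqrt d\lambda_i$ and with $u_t^i$ replaced by zero. No worker is ignored, and the proofs above apply with $k_i=0$ and $\Gamma_0=0$. Assumption 4 was used only in Lemma 1 and for ignored workers. ∎

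### C. Proof of Theorem 4

Set $\mu=0$ except in the strongly convex case, and write $x_{>m}=(x_{m+1},\dots,x_N)$. We call a pair of $C^1$ functions $h,\tilde h$ on $\mathbb R^N$ a *$G$-chain* if the following hold.

1. $\|\nabla\tilde h\|\le G$ everywhere.
2. If $0\le m<N$ and $x_{>m}=0$, then $\partial_{m+1}h(x)=\partial_{m+1}\tilde h(x)$, and $\partial_jh(x)=\partial_j\tilde h(x)=0$ for $j>m+1$.

**Lemma 4.** *In each case there is a $G$-chain with $N=\Theta(N_\epsilon)$ and $G=\Theta(G_\epsilon)$ such that $h+\frac\mu2\|\cdot\|^2$ belongs to the required class and has error greater than $2\epsilon$ at every point with $x_N=0$.*

*Proof. Non-convex case.* Let $\psi(t)=0$ for $t\le1/2$ and $\psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\varphi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. With the convention that coordinate $0$ equals $1$, define

$$
F(x)=\sum_{m=0}^{N-1}\big[\psi(-x_m)\varphi(-x_{m+1})-\psi(x_m)\varphi(x_{m+1})\big].
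$$

We use three facts from [12] and [13, Lemma 2]: $F$ is $152$-smooth, $F(0)-\inf F\le12N$, and $\|\nabla F(x)\|>1$ whenever $x_N=0$.

If $x_{>m}=0$, then $\partial_{m+1}F=-\sqrt e\,\psi(|x_m|)$, and the later partial derivatives vanish. Direct differentiation shows that the same holds for

$$
\tilde F(x)=-\sqrt e\sum_{m=0}^{N-1}\psi(|x_m|)\,x_{m+1}\,\big(1-4\|x_{>m}\|^2\big)_+^2 .
$$

Summand $m$ and its gradient vanish unless $|x_m|>1/2>\|x_{>m}\|$. At most one $m$ satisfies this condition. Since $\psi$ and $\psi'$ are bounded, $\|\nabla\tilde F\|\le C$.

Take $\lambda=152\sqrt{2\epsilon}/L$ and $N=\lfloor LF_0/(3648\epsilon)\rfloor$. Set $h(x)=\frac{L\lambda^2}{152}F(x/\lambda)$, and obtain $\tilde h$ from $\tilde F$ by the same scaling. The claims hold with $G=C\sqrt\epsilon$.

*Convex cases.* Let $G^2=3L\epsilon/(2N)$ and $\beta=2G/L$, so that $NG\beta=3\epsilon$. Define

$$
\phi(x)=G\max\Big\{\max_{1\le j\le N}(x_j-j\beta),\,-3N\beta\Big\},\qquad h(x)=\tilde h(x)=\min_y\Big\{\phi(y)+\frac L4\|y-x\|^2\Big\}.
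$$

The Moreau envelope $h$ is convex, $L/2$-smooth and $G$-Lipschitz, and $\phi-G\beta/2\le h\le\phi$. Its gradient is $G\omega$, where $\omega\ge0$, $\sum_j\omega_j\le1$, and $\omega$ is supported on the pieces of $\phi$ that are active at $x-\beta\omega$.

Suppose that $x_{>m}=0$ and $\omega_j>0$ for some $j>m+1$. At $x-\beta\omega$, piece $j$ is then below $-(m+2)\beta$, while piece $m+1$ is at least $-(m+2)\beta$. So piece $j$ is not active, a contradiction. Hence $(h,h)$ is a $G$-chain.

If $x_N=0$, then $h(x)\ge-\frac32NG\beta=-4.5\epsilon$. The minimum of $h$ is $-9\epsilon$. It is attained at $\bar x=-3N\beta\mathbf 1$, and $\|\bar x\|^2=54N^2\epsilon/L$.

For $\mu=0$, take $N=\lfloor\sqrt{LR_0^2/(54\epsilon)}\rfloor$. For $\mu>0$, take $N=\lfloor\sqrt{\kappa/27}\rfloor$. In the latter case $\frac\mu2\|\bar x\|^2\le\epsilon$, so the error on $\{x_N=0\}$ is at least $3.5\epsilon$. The initial gap is at most $9\epsilon$, so $\|x^*\|^2\le18\epsilon/\mu\le R_0^2$. Finally, $L/2+\mu\le L$. ∎

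For small enough $c$, the hypotheses of the theorem give $N\ge1$ and $G\le p_i\zeta_i/80$ for all $i$.

**Local functions.** Put $q_i=p_i\zeta_i$ and $q=\sum_iq_i$. Given shares $\theta_i\ge0$ with $\sum_ip_i\theta_i=1$, define on $\mathbb R^N\times\mathbb R^n\times\mathbb R^n$

$$
\begin{aligned}
f_i(x,y,w)={}&h(x)+(\theta_i-1)\tilde h(x)+\frac\mu2\|x\|^2\\
&+\frac{\zeta_i}{10}\Big(y_i-\sum_{j\ne i}\frac{q_jy_j}{q-q_j}\Big)+\frac\mu2\sum_{j\ne i}\frac{y_j^2+w_j^2}{1-p_j}.
\end{aligned}
$$

The linear terms cancel in the weighted sum, and $f=h(x)+\frac\mu2\|(x,y,w)\|^2$.

We check Assumption 4. By (2), the linear term has gradient norm at most $\zeta_i/2$. The term $(\theta_i-1)\tilde h$ has gradient norm at most $G/p_i\le\zeta_i/2$. The remaining terms together have gradient norm $\|\nabla f\|$ if $\mu=0$, and at most $\|\nabla f\|/(1-\max_jp_j)$ otherwise.

At every point, $\partial_{y_i}f_i=\zeta_i/10$ and $\partial_{w_i}f_i=0$. If $x_{>m}=0$, then

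$$
|\partial_{x_{m+1}}f_i|\le\theta_iG,\qquad\partial_{x_j}f_i=0\quad(j>m+1). \tag{10}
$$

**The compression term.** Take $\theta_i=H_i/H$. Let the noise of worker $i$ be $\pm\sigma_i$ in coordinate $w_i$, with independent fair signs. Set $W=\lfloor H/(40G)\rfloor$. Since $H\ge p_i\zeta_i/\delta_i\ge80G/\delta_i$, we have $W\ge H/(80G)\ge1/\delta_i$.

Define the sequence

$$\beta_t^i=\frac{\zeta_i}{10\,\delta_i}\big(1-(1-\delta_i)^{t+1}\big),\qquad t\ge0,$$

which is strictly increasing in $t$. Suppose that the $y_i$-entry of an input $v$ equals $\beta_t^i$ for some $t<NW$. This determines $t$, and we put $m=\lfloor t/W\rfloor$. Let $r(v)$ have the same $x_{m+1}$-entry as $v$, have $y_i$-entry $(1-\delta_i)\beta_t^i$, and be zero elsewhere.

If $\|r(v)\|^2\le(1-\delta_i)\|v\|^2$, set $C_i(v)=v-r(v)$. For every other input, set $C_i(v)=v$. By construction, $C_i$ is a fixed deterministic compressor with ratio $\delta_i$.

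We claim that in every iteration $t<NW$:

- the $y_i$-entry of the input is $\beta_t^i$;
- the norm test succeeds;
- all messages vanish on $x_{>m}$, where $m=\lfloor t/W\rfloor$.

Assume this for all earlier iterations, and write $t=mW+j-1$ with $1\le j\le W$. The first claim follows from $\beta_0^i=\zeta_i/10$ and $\beta_t^i=(1-\delta_i)\beta_{t-1}^i+\zeta_i/10$.

The server is zero-respecting, so all its queries so far vanish on $x_{>m}$. At time $mW$ the memories also vanished on $x_{>m}$. By (10), the input vanishes on $x_{>m+1}$, and its $x_{m+1}$-entry $\chi$ satisfies

$$|\chi|\le j\theta_iG\le\frac{jH_i}{40W}.$$

By concavity and $W\ge1/\delta_i$, we have $1-(1-\delta_i)^j\ge j/(2W)$. Since $t+1\ge j$, this gives $\beta_t^i\ge j\zeta_i/(20W\delta_i)$. Using $\delta_i\le1/2$, we obtain

$$
\chi^2\le\frac14\Big(\beta_t^i+\frac{\sigma_i}{\sqrt{\delta_i}}\Big)^2\le(1-\delta_i)\Big((\beta_t^i)^2+\frac{\sigma_i^2}{\delta_i}\Big).
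$$

The $w_i$-entry of the input is $\pm\sigma_i$. Rearranging the last inequality therefore gives

$$
\|r(v)\|^2=\chi^2+(1-\delta_i)^2(\beta_t^i)^2\le(1-\delta_i)\big(\chi^2+(\beta_t^i)^2+\sigma_i^2\big)\le(1-\delta_i)\|v\|^2 .
$$

So the test succeeds and coordinate $x_{m+1}$ is withheld. This proves the claims.

Every output after at most $NW$ iterations thus has $x_N=0$. By Lemma 4, more than $NH/(80G)$ iterations are needed.

**The statistical term.** Suppose that $\bar\sigma\ge G$. Use identity compressors and the shares $\theta_i=p_i\sigma_i^2/\bar\sigma^2$. Put $\pi_i=p_i^2\sigma_i^2G^2/\bar\sigma^4$, so that $\sum_i\pi_i=G^2/\bar\sigma^2\le1$.

At a query, let $m$ be the last nonzero index of $x$, with $m=0$ if $x=0$. If $m<N$, the oracle of worker $i$ multiplies the $x_{m+1}$-entry of its gradient by an independent variable $\mathrm{Bernoulli}(\pi_i)/\pi_i$. If $\sigma_i=0$, that entry is already zero and is left alone. The oracle is unbiased, and by (10) its variance is at most $\theta_i^2G^2/\pi_i=\sigma_i^2$.

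In each iteration, the largest $x$-index seen in a message grows by at most one, and it grows with probability at most $G^2/\bar\sigma^2$. By Markov's inequality, after at most $N\bar\sigma^2/(2G^2)$ iterations the output has $x_N=0$ with probability at least $1/2$. Its error then exceeds $\epsilon$.

If instead $\bar\sigma<G$, then $\bar\sigma^2/G^2<1\le H/G$, so the statistical term is dominated. Finally, $ZG_\epsilon\le\zeta_i$ for all $i$ implies $K\le H/G_\epsilon$. The harder of the two instances therefore requires $\Omega(T_\epsilon)$ iterations. ∎

### D. Proof of Theorem 5

Write $H=H^\zeta+H^\sigma$, where $H^\zeta=\sum_ip_i\zeta_i/\delta_i$. Put $G=3\epsilon/R_0$, and let $T\le HR_0/(138\epsilon)$. Then $T\le\max\{H^\zeta,H^\sigma\}/(23G)$.

Call the first $d/2$ coordinates *visible* and the others *hidden*. Let $u$ be the unit vector with entries $\sqrt{2/d}$ on the hidden coordinates. Consider the two problems

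$$
f_i^\pm(x)=\theta_iG\sqrt{R_0^2+(\langle u,x\rangle\mp R_0)^2}+\langle b_i,x\rangle .
$$

Here $\theta_i\ge0$ and $\sum_ip_i\theta_i=1$. The vectors $b_i$ are supported on the visible coordinates, with $\sum_ip_ib_i=0$ and $\|b_i\|\le3\zeta_i/4$.

The hypothesis on $\epsilon$ gives $\theta_iG\le\zeta_i/6$ and $\theta_iG/R_0\le L$. So each $f_i^\pm$ is convex and $L$-smooth, Assumption 4 holds, and $\pm R_0u$ is a minimizer. At every point, the average of the two errors is at least $(\sqrt2-1)GR_0>\epsilon$.

It suffices to ensure that no hidden coordinate is selected in the first $T$ iterations, since the messages then have the same law in both problems. In iteration $t$, each hidden input entry has magnitude at most $(t+1)\theta_iG\sqrt{2/d}$, whatever the queries are.

*Case $H^\sigma\ge H^\zeta$.* Take $b_i=0$ and $\theta_i=\sigma_i/(\sqrt{\delta_i}H^\sigma)$. Let the noise be $\pm\sigma_i/\sqrt{k_i}$ on each of the first $k_i$ coordinates. The hidden entries are at most $\frac{\sqrt2}{23}\sigma_i/\sqrt{k_i}$ in magnitude. By induction, each message consists exactly of the current noise.

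*Case $H^\zeta>H^\sigma$.* Take no noise and $\theta_i=\zeta_i/(\delta_iH^\zeta)$. By (2), some set $U$ of workers carries a fraction $a\in[1/4,3/4]$ of $\sum_jp_j\zeta_j$. Indeed, either one worker carries at least $1/4$, or we add workers until the fraction first reaches $1/4$. Let each visible entry of $b_i$ be $(1-a)\zeta_i/\sqrt d$ for $i\in U$, and $-a\zeta_i/\sqrt d$ otherwise.

Put $j=\min\{t+1,\lfloor1/(2\delta_i)\rfloor\}$. At least $d/2-(j-1)k_i\ge k_i$ visible coordinates were not sent in the previous $j-1$ iterations. Their input entries have magnitude at least $j\zeta_i/(4\sqrt d)$.

This exceeds the bound on the hidden entries. If $j=t+1$, use $\sqrt2/6<1/4$. Otherwise use $j\ge1/(4\delta_i)$ and $\sqrt2/23<1/16$. ∎

### E. Proof of Theorem 6

For $a>0$ and $w_i\ge0$, consider minimizing the convex function $\sum_{i:w_i>0}w_i\delta_i^{-a}$ subject to $\sum_i\delta_i\le B$ and $0\le\delta_i\le1$. The KKT conditions give the minimizer $\delta[w^{1/(1+a)}]$.

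The three vectors in the definition of $\delta^\star$ therefore minimize $H^\zeta$, $H^\sigma$ and $K$, respectively. Their average is feasible, and is coordinatewise at least one third of each. So the three quantities exceed their minima by factors of at most $3$, $\sqrt3$ and $3$.

For the last claim, let $\sigma_i=0$, $\zeta_i=\zeta>0$ and $B\le1/2$. Take two large workers with $p_1=p_2$, and $m=n-2$ small workers with weight $p_1/m^2$ each. The ratios $\delta[p^{1/2}]$ give

$$H=\frac{\zeta}{B}\Big(\sum_i\sqrt{p_i}\Big)^2=\frac{9p_1\zeta}B .$$

Hence $H(\delta^\star)\le27p_1\zeta/B$.

Here $p_{n-1}=p_n$. So DAGC-R [1, Theorem 4 and Algorithm 2] gives one worker $j$ the ratio $\delta_{\min}$, and every other worker the ratio $\delta_{\min}(p_i/p_n)^{2/3}$. At least one large worker differs from $j$, which forces $\delta_{\min}m^{4/3}\le B$. All small workers have ratio $\delta_{\min}$. Therefore

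$$
H\ge m\cdot\frac{p_1\zeta}{m^2}\cdot\frac{m^{4/3}}B\ge\frac{m^{1/3}}{27}\,H(\delta^\star). \qquad∎
$$
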